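\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\pre}{\nu_{\rm pre}}
\newcommand{\post}{\nu_{\rm post}}

\begin{document}
\title{A short proof of two-grid optimality for circulant linear systems with arbitrary size reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Donatelli, Serra-Capizzano, and Sesana proved the approximation property for circulant matrices generated by a nonnegative trigonometric polynomial, when the size is reduced from $n$ to $n/g$ and the projector satisfies their two-grid conditions. For positive definite matrices this gives the optimality of the two-grid method. We give a short proof of their theorem, with the same constant, that needs no block diagonalization. Summing the error over the cyclic shifts of a vector reduces the problem to a single Fourier mode, where it is the distance from a point to a line. The same estimate proves the optimality of their multigrid method with Richardson smoothing and $1<\theta<g$ recursive calls, if the matrix is positive definite, its symbol has a single zero, and their explicit projector vanishes to more than half the order of that zero. An example shows that exactly half is not sufficient.
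\end{abstract}

\noindent{\bf Keywords:} circulant matrices, two-grid and multigrid methods, approximation property.\\
{\bf AMS SC:} 65N55, 65F10, 65F15.

\section{Introduction}\label{intro}

The convergence of multigrid methods for shift invariant linear systems can be read off from two functions, the symbol $f$ of the coefficient matrix and the symbol $p$ of the projector. This point of view goes back to \cite{FS} and was developed for Toeplitz matrices and for matrix algebras in \cite{S,ST,ADS}. Those papers halve the size at each level, which excludes symbols vanishing at both $x_0$ and $x_0+\pi$. Donatelli, Serra-Capizzano, and Sesana \cite{DSS} removed this obstruction by allowing any reduction factor $g\ge2$. Their main result, Theorem~5.1 of \cite{DSS}, says that two conditions on $p$ imply the approximation property of Ruge and St\"uben \cite{RS}, with a constant independent of the size.

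The proof in \cite{DSS} follows \cite{S}. It writes the least squares residual by means of an inverse Gram matrix, factors the projector through the fine and coarse Fourier matrices, and permutes the result into $g\times g$ blocks. Each block is then scaled on both sides by $f^{-1/2}$, and all the entries of the scaled block have to be bounded. Charina, Donatelli, Romani, and Turati \cite[Theorem~3.1]{CDRT} carry out this last step in detail, by a case analysis on the orders of the zeros, and they weaken one of the two conditions. The same blocks are used for $g=2$ in \cite[Lemma~1]{BDFF}.

In this paper we replace all of these steps by one observation. The coarse space is invariant under a shift by $g$ places, so a fraction $1/g$ of the cyclic shifts of a vector are exactly as far from it as the vector itself. When the squared distances of \emph{all} the shifts are added, different frequencies no longer interact. It is therefore enough to test the approximation property on Fourier modes. No blocks or off-diagonal entries appear, and the argument covers singular matrices, any number of zeros, and the weaker condition of \cite{CDRT}. The complete proof is that of Lemma~\ref{lm:shift} and Theorem~\ref{th:main}, and it uses only the definitions.

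The ingredients have precedents. Blu and Unser \cite{BU} showed that the error of approximation from a shift invariant space, averaged over all translations, is the integral of the spectrum against a scalar kernel; for the kernel see also de Boor, DeVore, and Ron \cite{BDR}. The equality in \eqref{eq:average} below is the finite analogue of their formula. Napov and Notay \cite{NN} showed by Fourier analysis that two-grid convergence is governed by the angles between eigenvectors and the coarse space, so a criterion of this kind is not new either. Our contribution is the proof: on a finite grid the unshifted vector carries a fixed share of the average, and this alone gives the theorem.

In \cite{DSS} it is also asserted, with a sketch of proof, that the multigrid method with $1<\theta<g$ recursive calls is optimal. As a supplement we prove this for positive definite matrices whose symbol has a single zero, with Richardson smoothing and the explicit projectors of \cite{DSS}, except for one borderline choice of their exponent. For that choice we give a counterexample.

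Sections~\ref{sec:circ}--\ref{sec:proj} introduce circulant matrices, the iterations, and the projectors. Section~\ref{sec:tgm} contains the proof of the main theorem, and Sections~\ref{sec:mgm} and~\ref{sec:path} contain the multigrid supplement. Section~\ref{sec:final} concludes the paper.

\section{Circulant matrices and Fourier modes}\label{sec:circ}

Angles are taken modulo $2\pi$, and $G_n=\{2\pi j/n: j=0,\ldots,n-1\}$. Let $S$ be the cyclic shift of $\mathbb{C}^n$, that is $(Sx)_j=x_{(j-1)\bmod n}$. The Fourier modes
\[
 e_t=\frac1{\sqrt n}\left[e^{-ijt}\right]_{j=0}^{n-1},\qquad t\in G_n,
\]
form an orthonormal basis, and $Se_t=e^{it}e_t$. The circulant matrix generated by the trigonometric polynomial $f(t)=\sum_ja_je^{ijt}$ is $C_n(f)=\sum_ja_jS^j$. Thus
\begin{equation}\label{eq:eig}
 C_n(f)e_t=f(t)e_t,\qquad t\in G_n,
\end{equation}
and we take \eqref{eq:eig} as the definition of $C_n(f)$ for any other periodic function. All these matrices commute with $S$.

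For a nonnegative definite matrix $X$ we write $\|x\|_X^2=x^HXx$. If $f\ge0$ and $A=C_n(f)$, then
\begin{equation}\label{eq:energy}
 \|x\|_A^2=\sum_{t\in G_n}f(t)|u_t|^2\qquad\text{for }x=\sum_{t\in G_n}u_te_t .
\end{equation}
The main diagonal of $A$ is $D=dI$, where $d$ is the mean of $f$ on $G_n$. Hence $d\le\|f\|_\infty$, and $d=a_0$ as soon as $n>\deg f$.

\section{Two-grid and multigrid methods}\label{sec:methods}

Let $A\in\mathbb{C}^{n\times n}$ be positive definite, let $P\in\mathbb{C}^{n\times k}$, $k<n$, have full rank, and let $V$ be the iteration matrix of a smoother. The two-grid method (TGM) has iteration matrix
\[
 {\rm TGM}=V^{\post}\,T\,V^{\pre},\qquad T=I-P(P^HAP)^{-1}P^HA .
\]
Here $T$ is the $A$-orthogonal projection whose kernel is the range of $P$. The \emph{approximation property} is the inequality
\begin{equation}\label{eq:approx}
 \min_{y\in\mathbb{C}^k}\|x-Py\|_D^2\le\gamma\|x\|_A^2,\qquad\forall x\in\mathbb{C}^n,
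\end{equation}
where $D$ is the main diagonal of $A$ and $\gamma$ is independent of $n$. It does not involve the smoother. We recall how it is used in \cite{RS}, in the case of Richardson smoothing.

\begin{theorem}[\cite{RS}]\label{th:rs}
Let $M\ge\|A\|_2$, $0<\tau<2$, $V=I-(\tau/M)A$, and $\pre+\post\ge1$. If $\min_y\|x-Py\|_2^2\le K\|x\|_A^2$ for every $x$, then $\|{\rm TGM}\|_A^2\le1-\tau(2-\tau)/(KM)$.
\end{theorem}

\begin{proof}
Expanding the square and using $\|Ax\|_A^2\le M\|Ax\|_2^2$ gives
\begin{equation}\label{eq:smooth}
 \|Vx\|_A^2\le\|x\|_A^2-\frac{\tau(2-\tau)}{M}\|Ax\|_2^2 .
\end{equation}
If $w=Tx$, then $\|w\|_A^2=(w-Py)^HAw$ for every $y$, whence $\|w\|_A^2\le K\|Aw\|_2^2$. By \eqref{eq:smooth}, the stated bound holds for $VT$, and so also for its $A$-adjoint $TV$. The remaining factors $V$ are contractions.
\end{proof}

The multigrid method on the levels $\ell=0,\ldots,L$ uses the matrices $A_0=A$ and $A_{\ell+1}=P_\ell^HA_\ell P_\ell$. It replaces each coarse solve by $\theta$ recursive calls and solves exactly at level $L$. Its iteration matrix is $E_0$, where $E_L=0$ and
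\begin{equation}\label{eq:mgm}
 E_\ell=V_\ell^{\post}B_\ell V_\ell^{\pre},\qquad
 B_\ell=I-P_\ell(I-E_{\ell+1}^\theta)A_{\ell+1}^{-1}P_\ell^HA_\ell .
\end{equation}
We call it optimal if its convergence factor stays below a constant less than one and a cycle costs $O(n)$ operations.

\section{Projector operators for circulant matrices}\label{sec:proj}

Fix $g\ge2$ and let $n=gk$. Let $Z\in\mathbb{R}^{n\times k}$ consist of the columns $0,g,\ldots,(k-1)g$ of the identity matrix. The projector with symbol $p$ is $P=C_n(p)Z$.

\begin{definition}
The $g$-corners of $t$ are the elements of $\Omega(t)=\{t+2\pi j/g: j=0,\ldots,g-1\}$, and its $g$-mirror points are those of $\mathcal M(t)=\Omega(t)\setminus\{t\}$. For a periodic function $p$ we put
\[
 \sigma_p(t)=\sum_{s\in\Omega(t)}|p(s)|^2,\qquad
 \lambda_p(t)=\frac1{\sigma_p(t)}\sum_{s\in\mathcal M(t)}|p(s)|^2\in[0,1],
\]
with $\lambda_p(t)=1$ if $\sigma_p(t)=0$.
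\end{definition}

\noindent\textbf{TGM conditions.} \emph{At every zero $x_0$ of $f$,}
\begin{align}
 &\limsup_{t\to x_0}\frac{|p(t+2\pi j/g)|^2}{f(t)}<\infty,\qquad j=1,\ldots,g-1,\label{eq:c1}\\
 &\sigma_p(x_0)>0.\label{eq:c2}
\end{align}
In \cite{DSS}, condition \eqref{eq:c2} is required at every point. The weaker form stated here is that of \cite{CDRT}.

The coarse matrix is again circulant. We record this known fact for the discussion of the iterations; the proof of Theorem~\ref{th:main} does not use it.

\begin{proposition}[{\cite[Proposition~4.1]{DSS}}]\label{pr:coarse}
We have $P^HC_n(f)P=C_k(\hat f)$, where
\[
 \hat f(gt)=\frac1g\sum_{s\in\Omega(t)}f(s)|p(s)|^2 .
\]
In particular, $P$ has full rank if $\sigma_p>0$ on $G_n$.
\end{proposition}

\begin{proof}
Let $e'$ denote the modes of size $k$. Reading off entries gives $Z^He_s=g^{-1/2}e'_{gs}$, and taking adjoints gives $Ze'_{gt}=g^{-1/2}\sum_{s\in\Omega(t)}e_s$. Hence $Z^HC_n(f|p|^2)Ze'_{gt}=\hat f(gt)e'_{gt}$. For the rank, take $f=1$.
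\end{proof}

\section{Proof of convergence}\label{sec:proof}

\subsection{TGM convergence}\label{sec:tgm}

\begin{lemma}\label{lm:shift}
For every periodic function $p$ and every $x=\sum_{t\in G_n}u_te_t$,
\[
 \min_{y\in\mathbb{C}^k}\|x-C_n(p)Zy\|_2^2\le g\sum_{t\in G_n}\lambda_p(t)|u_t|^2 .
\]
\end{lemma}

\begin{proof}
Let $R$ be the range of $C_n(p)Z$ and $W$ the orthogonal projection onto $R^\perp$, so that $\|Wx\|_2$ is the distance from $x$ to $R$. The unitary matrix $S^g$ commutes with $C_n(p)$ and permutes the columns of $Z$, so it preserves this distance. Keeping only the $n/g$ terms with $g\mid j$ in the first sum below, we get
\begin{equation}\label{eq:average}
 \frac ng\|Wx\|_2^2\le\sum_{j=0}^{n-1}\|WS^jx\|_2^2
 =\sum_{j=0}^{n-1}\Big\|\sum_{t\in G_n}e^{ijt}u_tWe_t\Big\|_2^2
 =n\sum_{t\in G_n}|u_t|^2\|We_t\|_2^2 .
\end{equation}
The last step is Parseval's identity: $\sum_je^{ij(t-s)}=0$ for distinct $s,t\in G_n$.

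It remains to treat one mode. The $j$th entry of $\sum_{s\in\Omega(t)}e_s$ contains the factor $\sum_{l=0}^{g-1}e^{-2\pi ijl/g}$, which is zero unless $g\mid j$. So this vector lies in the range of $Z$, and $v=\sum_{s\in\Omega(t)}p(s)e_s$ lies in $R$. The squared distance from $e_t$ to $\mathbb{C}v$ is $1-|p(t)|^2/\sigma_p(t)$, or $1$ if $v=0$. Hence $\|We_t\|_2^2\le\lambda_p(t)$.
\end{proof}

\begin{theorem}[Theorem 5.1 of \cite{DSS}]\label{th:main}
Let $f$ be a nonnegative trigonometric polynomial, not identically zero, and let $p$ be a trigonometric polynomial satisfying the TGM conditions \eqref{eq:c1} and \eqref{eq:c2}. Then there is a constant $\kappa$ with $\lambda_p\le\kappa f$, and for every multiple $n$ of $g$ the matrices $A=C_n(f)$ and $P=C_n(p)Z$ satisfy
\begin{equation}\label{eq:main}
 \min_{y\in\mathbb{C}^k}\|x-Py\|_2^2\le g\kappa\|x\|_A^2,\qquad\forall x\in\mathbb{C}^n .
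\end{equation}
Thus \eqref{eq:approx} holds with $\gamma=g\kappa\|f\|_\infty$, and with $\gamma=g\kappa a_0$ for $n>\deg f$.
\end{theorem}

\begin{proof}
Near each of the finitely many zeros of $f$, the numerator of $\lambda_p$ is $O(f)$ by \eqref{eq:c1}, and its denominator is bounded away from zero by \eqref{eq:c2}. Elsewhere $\lambda_p\le1$ and $f$ is bounded away from zero. So $\lambda_p\le\kappa f$ for some $\kappa$, and \eqref{eq:main} follows from Lemma~\ref{lm:shift} and \eqref{eq:energy}.
\end{proof}

Under the hypotheses of \cite{DSS} we may take $\kappa=(g-1)hz$, where $h=\sup 1/\sigma_p$ and $z$ is the supremum of the quotients in \eqref{eq:c1} over all $j$ and all $t$ with $f(t)>0$. This gives $\gamma=g(g-1)a_0hz$, the constant stated there. Two-grid optimality now follows from Theorem~\ref{th:rs}.

\begin{corollary}\label{co:tgm}
In Theorem~\ref{th:main}, suppose that $A$ is positive definite and that $P$ has full rank, as it does when $\sigma_p>0$ everywhere. If $V=I-\tau A/\|f\|_\infty$ with $0<\tau<2$, and $\pre+\post\ge1$, then, independently of $n$,
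\[
 \|{\rm TGM}\|_A^2\le1-\frac{\tau(2-\tau)}{g\kappa\|f\|_\infty}.
\]
\end{corollary}

\subsection{Multigrid convergence}\label{sec:mgm}

Suppose now that $f$ has exactly one zero $x_0$, of order $2m$. Let $g^L$ divide $n$, and let $x_0\notin G_n$, so that $A_0=C_n(f)$ is positive definite. Put $n_\ell=n/g^\ell$, $x_\ell=g^\ell x_0$, and $\varphi(t)=2-2\cos t$. The projectors proposed in \cite{DSS} are $P_\ell=C_{n_\ell}(p_\ell)Z$ with
\begin{equation}\label{eq:poly}
 p_\ell(t)=\prod_{s\in\mathcal M(x_\ell)}\varphi(t-s)^r,\qquad r\in\mathbb{N},\quad 2r\ge m .
\end{equation}
In the notation of that paper, $m=\beta_{\min}$ and $r=\lceil\beta/2\rceil$, so $2r=m$ occurs only when $\beta=\beta_{\min}$ is even.

Since $p_\ell$ has only $g-1$ distinct zeros, $\sigma_{p_\ell}>0$ everywhere. By Proposition~\ref{pr:coarse}, the matrices $A_\ell=C_{n_\ell}(f_\ell)$ are positive definite, where $f_0=f$ and $f_{\ell+1}=\hat f_\ell$. We smooth with $V_\ell=I-\tau A_\ell/\|f_\ell\|_\infty$, for a fixed $\tau\in(0,2)$ and fixed $\pre+\post\ge1$.

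\begin{theorem}\label{th:mgm}
Under these assumptions the following statements hold.
\begin{itemize}
\item[1.] The two-grid convergence factor at level $\ell$ is bounded by a constant less than one, independent of $n$ and $\ell$.
\item[2.] If $2r>m$ and $\theta\ge2$, then $\|E_0\|_{A_0}^2\le\rho$ with $\rho<1$ independent of $n$ and $L$. If in addition $\theta<g$ and $n_L$ is bounded, the method is optimal.
\end{itemize}
\end{theorem}

The last step of the proof is the classical W-cycle induction under a partial regularity estimate; compare \cite{MMR}.

\begin{proof}
Let $q=2r-m$, and let $|t|$ denote the distance from the angle $t$ to $2\pi\mathbb{Z}$. The constants in $\asymp$ and $O(\cdot)$ are independent of $t$, $\ell$, and $n$.

\emph{The coarse symbols.} Put $h_\ell(t)=f_\ell(x_\ell+t)/\varphi(t)^{2r}$ for $t\ne0$, so that $h_0(t)\asymp|t|^{-2q}$. The factorization of $\zeta^g-1$ gives $p_\ell(x_\ell+t)\varphi(t)^r=\varphi(gt)^r$. Therefore, for $gt\ne0$,
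\begin{equation}\label{eq:h}
 (f_\ell p_\ell^2)(x_\ell+t)=h_\ell(t)\varphi(gt)^{2r},\qquad
 h_{\ell+1}(gt)=\frac1g\sum_{s\in\Omega(t)}h_\ell(s).
\end{equation}
With $N=g^\ell$, it follows that $h_\ell(t)$ is the mean of $h_0$ over the $N$ solutions of $Ns=t$. Represent $t$ and these solutions $s=(t+2\pi j)/N$ in $(-\pi,\pi]$. If $q=0$, the mean is $\asymp1$. If $q\ge1$, it is $\asymp N^{2q-1}\sum_j(t+2\pi j)^{-2q}$, and the sum is comparable to its term $j=0$ because $\sum_{j\ne0}j^{-2q}<\infty$. In both cases there are numbers $c_\ell>0$ such that
\begin{equation}\label{eq:shape}
 h_\ell(t)\asymp c_\ell|t|^{-2q},\qquad\text{hence}\qquad
 \frac{f_\ell(x_\ell+t)}{\|f_\ell\|_\infty}\asymp|t|^{2m}.
\end{equation}

\emph{Item 1.} The function $\lambda_{p_\ell}(x_\ell+t)$ does not depend on $\ell$ and is $O(|t|^{4r})=O(|t|^{2m})$. By \eqref{eq:shape}, Corollary~\ref{co:tgm} applies at level $\ell$ with $\kappa\|f_\ell\|_\infty=O(1)$.

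\emph{Item 2.} Let $\mu_\ell$ be the function $\lambda$ associated with $\sqrt{f_\ell}\,p_\ell$. If $x_\ell+t\in G_{n_\ell}$, then $gt\neq0$ because $x_\ell\notin G_{n_\ell}$, and \eqref{eq:h} and \eqref{eq:shape} give
\[
 \mu_\ell(x_\ell+t)=\frac{\sum_{s\in\mathcal M(t)}h_\ell(s)}{\sum_{s\in\Omega(t)}h_\ell(s)}=O(|t|^{2q}).
\]
Indeed, for $|t|\le\pi/g$ all mirror points have $|s|\ge\pi/g$, and otherwise we use $\mu_\ell\le1$. Since $q\ge1$, we have $g\mu_\ell\le1/3$ on a fixed neighborhood of $x_\ell$. Outside it, $f_\ell/\|f_\ell\|_\infty$ is bounded below by \eqref{eq:shape}. So $g\mu_\ell\le1/3+C_1f_\ell/\|f_\ell\|_\infty$ on the grid, with a fixed $C_1$.

Write $A$ and $T$ for the matrices at level $\ell$. Since $\|Tw\|_A=\min_y\|w-P_\ell y\|_A$, Lemma~\ref{lm:shift}, applied to the symbol $\sqrt{f_\ell}\,p_\ell$ and the vector $A^{1/2}w$, yields
\begin{equation}\label{eq:reg}
 \|Tw\|_A^2\le\frac13\|w\|_A^2+\frac{C_1}{\|f_\ell\|_\infty}\|Aw\|_2^2 .
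\end{equation}
In the energy inner products, $P_\ell$ is an isometry with adjoint $Q=A_{\ell+1}^{-1}P_\ell^HA$, and $P_\ell Q=I-T$. Hence $B_\ell=T+P_\ell E_{\ell+1}^\theta Q$, where the two terms have orthogonal ranges, and
\begin{equation}\label{eq:B}
 \|B_\ell w\|_A^2\le\|Tw\|_A^2+\|E_{\ell+1}\|_{A_{\ell+1}}^{2\theta}\left(\|w\|_A^2-\|Tw\|_A^2\right).
\end{equation}
By induction on the level, the adjoint of $E_\ell$ is the cycle with $\pre$ and $\post$ exchanged. We may therefore assume $\pre\ge1$.

Put $C=C_1/(\tau(2-\tau))$ and fix $\rho\in[1/2,1)$ with $C(1-\rho^2)\le\rho$. Suppose that $\|E_{\ell+1}\|_{A_{\ell+1}}^2\le\rho$, as holds at the coarsest level. Let $\|x\|_A=1$, $w=V_\ell^{\pre}x$, and $a=\|w\|_A^2\in[0,1]$. Since $\|Aw\|_2\le\|Ax\|_2$, inequalities \eqref{eq:smooth} and \eqref{eq:reg} give $\|Tw\|_A^2\le a/3+C(1-a)$. Then by \eqref{eq:B},
\[
 \|E_\ell x\|_A^2\le(1-\rho^2)\Big(\frac a3+C(1-a)\Big)+\rho^2a
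 =(1-a)\,C(1-\rho^2)+a\,\frac{1+2\rho^2}3\le\rho ,
\]
because $1+2\rho^2\le3\rho$ on $[1/2,1]$. This completes the induction.

Finally, $\deg f_{\ell+1}\le(\deg f_\ell+2r(g-1))/g$, so $\deg f_\ell\le\max\{\deg f,2r\}$. All the matrices thus have a bounded number of nonzero entries per row. A cycle costs $O(\sum_\ell\theta^\ell n_\ell)$ operations, which is $O(n)$ for $\theta<g$.
\end{proof}

\subsection{A pathology of the borderline projector}\label{sec:path}

In \cite[Section~5.2]{DSS}, multigrid optimality is inferred from level independence, which is item~1 above. That inference requires a sufficiently small two-grid factor, and it can fail when $2r=m$. The mechanism is the one familiar from piecewise constant interpolation (see St\"uben's appendix in \cite{TOS}): only a fraction $1/g$ of the energy of a smooth error is seen by the coarse space.

\begin{proposition}\label{pr:counter}
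Let $g\ge3$ be odd, $n=g^{L+1}$, $f(t)=(2+2\cos t)^2$, and $r=1$. In the setting of Section~\ref{sec:mgm}, fix $\pre=\post=\nu$ and $1\le\theta<g$. Then the spectral radius of $E_0$ is at least $1-O((\theta/g)^L)$, so the method is not optimal.
\end{proposition}

\begin{proof}
Here $x_\ell=\pi$ and $h_0=1$. By \eqref{eq:h}, $f_\ell=f$ and $p_\ell(t)\sqrt{f(t)}=\sqrt{f(gt)}$ at every level. The points $t_\ell=\pi+\pi/n_\ell$ lie in $G_{n_\ell}$ and satisfy $gt_\ell=t_{\ell+1}$. The vectors $w_\ell=e_{t_\ell}/\sqrt{f(t_\ell)}$ have unit energy, and the formula for $Z^He_s$ in the proof of Proposition~\ref{pr:coarse} gives
\[
 A_{\ell+1}^{-1}P_\ell^HA_\ell w_\ell=g^{-1/2}w_{\ell+1}.
\]
Each $E_\ell$ is self-adjoint in the energy inner product and, by \eqref{eq:B}, a contraction. Hence $0\le I-E_\ell^\theta\le\theta(I-E_\ell)$ in that inner product.

Put $\delta_\ell=1-w_\ell^HA_\ell E_\ell w_\ell$ and $s_\ell=(1-\tau f(t_\ell)/16)^{2\nu}\in[0,1]$. Since $f(t_\ell)\le(\pi/n_\ell)^4$, formula \eqref{eq:mgm} gives
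\[
 \delta_\ell=1-s_\ell+\frac{s_\ell}g\,w_{\ell+1}^HA_{\ell+1}(I-E_{\ell+1}^\theta)w_{\ell+1}
 \le O\big(g^{-4(L-\ell)}\big)+\frac\theta g\,\delta_{\ell+1}.
\]
As $\delta_L=1$ and $g^{-4}<\theta/g$, we obtain $\delta_0=O((\theta/g)^L)$. Finally, $1-\delta_0$ is a Rayleigh quotient of $E_0$.
\end{proof}

\section{Conclusions and future work}\label{sec:final}

The approximation property of \cite{DSS} follows from the shift average \eqref{eq:average} and from one vector of the coarse space for each Fourier mode. Applied in the energy norm, the same lemma gives multigrid optimality for $1<\theta<g$ in the setting of Section~\ref{sec:mgm} when $2r>m$, and this strict inequality cannot be dropped.

The two-grid theorem allows any number of zeros, while our multigrid result assumes a single one. For several zeros, one would also have to control how their images under $t\mapsto gt$ approach one another. We have not treated Toeplitz matrices, for which \cite{DSS} gives numerical evidence.

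\end{document}
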